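\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\fix}{\mathrm{fix}}

\title{Sequential design and the curse of dimensionality\\ in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential designs for Gaussian process surrogates are expected to matter most when the posterior of an inverse problem is concentrated and high-dimensional. Their convergence guarantees, however, hold in fixed dimension. We determine how the required number of runs of the direct model grows with the dimension, for a Mat\'ern model of smoothness $\nu\ne1$ with $p$ parameters, $d\approx\alpha p$ outputs and $N$ observations.

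Away from one critical value of $\alpha$, we find the logarithm of the optimal number of runs up to a constant factor, for both sequential and fixed designs. The true posterior can be approximated in total variation with polynomially many runs if and only if $\nu>1$, $\alpha>1$ and $N\gtrsim p^{1/(\nu-1)}$. Fixed designs are never polynomial. Above the critical value of $\alpha$, the optimal order is attained by the Constraint Set Query (CSQ) strategy of Lartaud, Humbert and Garnier, which was proposed without a convergence guarantee. In that regime CSQ also locates the parameter in polynomially many runs, even for non-differentiable models. For smooth models with sufficiently many outputs and observations, $O(p\log\log N)$ runs are enough.
\end{abstract}

\section{Introduction}
When the direct model of a Bayesian inverse problem is an expensive code, it is commonly replaced by a Gaussian process (GP) surrogate. A sequential design chooses each run of the code from the current approximation of the posterior \citep{SN17}. The hope is to avoid filling the parameter space, which becomes impossible as the number of parameters grows. \citet{LHG24} propose two such designs for multi-output surrogates. IP-SUR minimizes a posterior-weighted integrated variance. CSQ maximizes the predictive variance among the points whose log-posterior is within $h$ of its maximum. They single out thin and high-dimensional posteriors as the cases where these designs matter, and they leave CSQ without a convergence result or a rule for choosing $h$.

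The available theory does not say whether this hope is justified. Supermartingale arguments give consistency without rates \citep{BBG19,SG23,LHG24}. Errors on the posterior are bounded by \citet{ST18} and \citet{HSTZ23} for prescribed designs, and by \citet{KS25} for designs with random exploration. The closest result is that of \citet{Li26}, who bounds the expected total variation error of a posterior-weighted sequential design for a scalar log-posterior surrogate. These analyses keep the dimension fixed, and the known Mat\'ern rates deteriorate with it, including for recent multilevel methods \citep{STK26}. Growing dimension has been studied for the global approximation of a function \citep{GMMM21,KL21}. It has also been studied for random nonlinear equations that are fully known to the solver \citep{F19,MS23}. Neither line of work counts the runs needed to obtain a posterior.

This paper counts them, with matching upper and lower bounds (Theorem \ref{th:main}). Let $\beta=\min(\nu,1)$. Up to a constant power, the optimal number of runs is the number $\binom{p+K}{K}$ of coefficients of a polynomial of degree $K\ge1$, where
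\[
K\asymp (pN)^{1/\nu}\ \text{ for fixed designs},\qquad
K\asymp\begin{cases}(pN)^{1/\nu}&\text{if }\alpha\beta<1,\\ 1+N^{-1/\beta}(pN)^{1/\nu}&\text{if }\alpha\beta>1\end{cases}\ \text{ for sequential designs}.
\]
For a smooth model with more outputs than parameters, additional observations thus lower the cost of a sequential design and raise the cost of a fixed one. The lower bounds hold for every design and every estimator of the posterior. For $\alpha\beta>1$ the upper bound is attained by CSQ, started without any initial design, with $h$ proportional to $d$.

Several tools come from elsewhere. The determinant argument in Lemma \ref{lem:greedy} follows the analysis of greedy algorithms by \citet{DPW13} and \citet{SH17}. Shrinking the search region scale by scale is familiar from noise-free GP optimization \citep{FSZ12}. Treating the true parameter as one posterior sample among others is standard for planted models \citep{ZK16}. The Gaussian reweighting in Lemma \ref{lem:var} is inspired by the localization method of \citet{E13}. The main new steps are Lemma \ref{lem:key}, Proposition \ref{prop:tv}(ii) and Lemma \ref{lem:var}.

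Section \ref{sec:setting} describes the model. Section \ref{sec:results} states the results, and Section \ref{sec:app} applies them to polynomial sample sizes. The proofs are collected in the appendix.

\section{Bayesian inverse problems in high dimension}\label{sec:setting}
\subsection{Problem statement}
Let $\X\subset\R^p$ be a compact convex set containing $0$, with diameter at most $1$ and volume at least $a_0^p$ times that of the unit ball. For example, the cube $[0,p^{-1/2}]^p$ qualifies with $a_0=(2\pi e)^{-1/2}$. The unknown parameter $X$ follows the uniform prior $P_0$ on $\X$. The direct model is $f\colon\X\to\R^d$. We observe $f(X)$ a total of $N$ times with standard Gaussian noise and keep the average
\[
y=f(X)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d),\qquad\sigma=N^{-1/2}.
\]
Let $g_v$ be the density of $\mathcal N(0,vI_d)$. The true posterior is
\[
P_f(dx)=Z^{-1}L(x)P_0(dx),\qquad L(x)=g_{\sigma^2}(y-f(x)),\qquad Z=\int L\,dP_0 .
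\]

\subsection{Gaussian process surrogate models}
As in the convergence theory of \citet{LHG24}, $f$ is a continuous sample path of the surrogate model, independent of $(X,\xi)$. We take its components to be independent centered Mat\'ern processes with unit variance, length scale $\ell$ and smoothness $\nu\neq1$. After a linear change of output coordinates, this covers separable multi-output models whose noise covariance is proportional to the output covariance. Nothing below requires $N$ to be an integer.

The Mat\'ern kernel is a mixture of Gaussian kernels,
\[
k(x,x')=\int e^{-\lambda|x-x'|^2}\mu(d\lambda),
\]
where $\mu$ is the inverse gamma law with shape $\nu$ and scale $\nu/(2\ell^2)$. This law does not depend on $p$. It has a positive density and satisfies
\begin{equation}\label{eq:tail}
\mu([\Lambda,\infty))\le C\Lambda^{-\nu}\quad(\Lambda>0),\qquad \mu([\Lambda,2\Lambda])\ge c\Lambda^{-\nu}\quad(\Lambda\ge1).
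\end{equation}
We have $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for $\phi(x)(\lambda,\omega)=\exp(i\sqrt{2\lambda}\,\omega\cdot x)$. Here $\phi(x)$ belongs to $\mathbb H=L^2(\mu\otimes\mathcal N(0,I_p);\mathbb C)$, viewed as a real Hilbert space. With $\beta=\min(\nu,1)$, it follows from \eqref{eq:tail} that
\begin{equation}\label{eq:metric}
c|x-x'|^\beta\le\|\phi(x)-\phi(x')\|\le C|x-x'|^\beta\qquad(x,x'\in\X).
\end{equation}

\subsection{Designs and their cost}
Let $\F_n$ be generated by $y$ and the first $n$ runs $(x_i,f(x_i))$. A design is \emph{sequential} if each $x_{n+1}\in\X$ is $\F_n$-measurable. It is \emph{fixed} if its points depend at most on $y$. After $n$ runs, the kriging mean is $m_n$ and the kriging covariance of each output is $k_n$. The standard deviation $s_n(x)=k_n(x,x)^{1/2}$ is the distance from $\phi(x)$ to the span of $\phi(x_1),\dots,\phi(x_n)$. With $v_n=s_n^2+\sigma^2$, the surrogate posterior of \citet{LHG24} is
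\[
P_n(dx)=Z_n^{-1}L_n(x)P_0(dx),\qquad L_n(x)=g_{v_n(x)}(y-m_n(x)),\qquad Z_n=\int L_n\,dP_0 .
\]

\begin{definition}
Let $\hat x_n$ maximize $L_n$. For $h\ge0$, the constraint set is
\[
\B_n(h)=\{x\in\X:\ L_n(x)\ge e^{-h}L_n(\hat x_n)\}.
\]
The CSQ design takes $x_{n+1}$ to be a maximizer of $s_n$ on $\B_n(h)$, with ties broken measurably. For $h=\infty$ it is the greedy D-optimal design, which is fixed.
\end{definition}

\begin{definition}
Fix $\varepsilon\in(0,1)$. The cost $n_\seq$ is the smallest $n$ for which some sequential design and some $\F_n$-measurable density $q$ satisfy $\E\,\TV(P_f,qP_0)\le\varepsilon$. The cost $n_\fix$ is defined in the same way with fixed designs.
\end{definition}
Randomization does not reduce these costs, since one can condition on the random seed.

The symbols $\E$ and $\PP$ refer to the joint law of $(X,y,f)$. We write $\E_y$ for the expectation in which $y$ is frozen and $f$ follows its prior. For $F\ge0$,
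\begin{equation}\label{eq:change}
\E F(X,y,f)=\int_{\R^d}\E_y\Big[\int F(x,y,f)L(x)P_0(dx)\Big]dy .
\end{equation}
Under $\E_y$, the law of $f$ given $\F_n$ is Gaussian with mean $m_n$ and covariance $k_nI_d$, for any sequential design \citep{BBG19,SG23}. In particular $\E_y[L(x)\mid\F_n]=L_n(x)$. By \eqref{eq:change}, the law of $f$ under $\PP$ given $(X,\F_n)$ is this Gaussian law updated with the noisy observation $y$ at the point $X$.

Except in Theorem \ref{th:many}, we assume that
\[
d=\lceil\alpha p\rceil,\qquad \alpha\beta\ne1,\qquad 1\le N\le e^p,
\]
where $\alpha>0$ is fixed and $p$ is large enough. Positive constants $c,C$ may depend on $\nu,\ell,a_0,\alpha$, and on the fixed parameters $\varepsilon,H$ where these appear. They never depend on $p$, $N$, $n$, the design or the estimator. Terms $o(1)$ vanish as $p\to\infty$ with the same uniformity.

\section{Sequential design in high dimension}\label{sec:results}
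\subsection{An introductory example}
Suppose that $d$ is large and that the code is run once, at $x_1$. By the law of large numbers, $|y-f(x_1)|^2/d$ is close to $2-2k(x_1,X)+\sigma^2$. One run therefore measures the distance from $x_1$ to the true parameter, although it says little about $f$ elsewhere. This suggests that a design can move towards $X$ long before the surrogate is accurate.

The surrogate likelihood makes use of this information. We have
\begin{equation}\label{eq:loglik}
-\frac2d\log L_n(x)=\log(2\pi v_n(x))+\frac{|y-m_n(x)|^2}{d\,v_n(x)} .
\end{equation}
The first term penalizes points that are much less well known than $X$. The second penalizes points that are much better known than $X$, because the surrogate can then tell that they do not fit the data.

\subsection{Localization by the constraint set}
Call step $n$ \emph{regular} if
\begin{equation}\label{eq:reg}
|f(x)-m_n(x)|\le6\sqrt d\,s_n(x)
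\end{equation}
holds for $x=x_{n+1}$ and for $x=\hat x_n$. For a suitable constant $C$, consider the events
\begin{align*}
\Omega_1&=\{|y-m_n(X)|^2\le7d\,v_n(X)\text{ for all }n\},\\
\Omega_2&=\{|x-X|^\beta\le C(\sigma+|y-f(x)|/\sqrt d)\text{ for all }x\in\X\}.
\end{align*}

\begin{lemma}\label{lem:events}
For any sequential design, $\PP(\Omega_1^c)\le Cpe^{-d}$, and $\PP(\Omega_1,\text{ step $n$ is not regular})\le2e^{-d}$ for each $n$. If $\alpha\beta>1$, then $\PP(\Omega_2^c)\le Cpe^{-p}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:events}.\end{proof}

The next lemma turns the discussion of \eqref{eq:loglik} into a bound that does not depend on the dimension.

\begin{lemma}\label{lem:key}
Let $H\ge0$. There is a constant $A_H\ge1$ such that, on $\Omega_1\cap\Omega_2$, every $x\in\B_n(Hd)$ that satisfies \eqref{eq:reg} also satisfies
\[
v_n(X)\le A_Hv_n(x)\qquad\text{and}\qquad|x-X|^{2\beta}\le A_Hv_n(X).
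\]
\end{lemma}
\begin{proof}
Put $v=v_n(x)$, $u=v_n(X)/v$ and $R^2=|y-m_n(x)|^2/d$. Since $L_n(x)\ge e^{-Hd}L_n(X)$, equation \eqref{eq:loglik} and $\Omega_1$ give
\[
0\le R^2/v\le7+2H+\log u .
\]
In particular $u\ge c$. By $\Omega_2$ and \eqref{eq:reg}, $|x-X|^{2\beta}\le C(v+R^2)$. Also $s_n(X)\le s_n(x)+\|\phi(x)-\phi(X)\|$. With \eqref{eq:metric}, this yields
\[
u\le C(1+R^2/v)\le C(8+2H+\log u),
\]
so $u\le C$. Hence $R^2\le Cv$ and $|x-X|^{2\beta}\le Cv\le Cv_n(X)$.
\end{proof}

A point of the constraint set is thus both close to $X$ and informative. A ball cannot contain many informative points.

\begin{lemma}\label{lem:greedy}
Let $K\ge1$ be an integer, $D=\binom{p+K}K$ and $T>D$. Let $r,\eta>0$, and assume one of the following:
\begin{itemize}
\item[(a)] $K\ge\nu$ and $\eta\ge C(r^2/K)^{\nu/2}$;
\item[(b)] $\nu>1$, $K=1$ and $\eta\ge Cr^\gamma$, where $\gamma=\min(2,(1+\nu)/2)$.
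\end{itemize}
Among any $T$ points of a design that lie in a ball of radius $r$, one point $x_{n+1}$ satisfies $s_n(x_{n+1})\le\sqrt2\,\eta^{1-D/T}$. This bound is at most $4\eta$ if $\eta\le1$ and $T\ge D(2+\log(1/\eta))$.
\end{lemma}
\begin{proof}See Appendix \ref{app:greedy}.\end{proof}

\begin{theorem}\label{th:loc}
Let $\alpha\beta>1$ and $H\ge0$. Consider any sequential design with $x_{n+1}\in\B_n(Hd)$ for all $n$. For each $n\ge p^C$, with probability at least $1-e^{-cp}$,
\[
s_n(X)\le C\sigma\qquad\text{and}\qquad|x_{n+1}-X|\le C\sigma^{1/\beta}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:loc}.\end{proof}

The theorem covers CSQ for every $h\in[0,Hd]$. It also covers the IP-SUR criterion when it is minimized over the constraint set.

\begin{remark}
The proof uses the randomness of $f$ only through Lemma \ref{lem:events}. Consider a deterministic code such that $\theta\cdot f$ has native space norm at most $C\sqrt d$ for every unit vector $\theta\in\R^d$, and suppose that $|\xi|\le3\sqrt d$. Then \eqref{eq:reg} and $\Omega_1$ hold with other constants. The conclusion of Theorem \ref{th:loc} therefore holds for every such code that satisfies the stability inequality in $\Omega_2$.
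\end{remark}

\subsection{Optimal number of runs}
Define
\[
r_*=\sigma^{1/\beta}\ \text{ if }\alpha\beta>1,\qquad r_*=1\ \text{ if }\alpha\beta<1,\qquad b=\tfrac12\min(1,|\alpha\beta-1|).
\]
The next lemma shows that $r_*$ is the width of the true posterior. In particular, the radius in Theorem \ref{th:loc} has the best possible order.

\begin{lemma}\label{lem:spread}
Given $(y,f)$, let $X'$ be drawn from $P_f$ independently of $X$. Put
\[
U(x)=\int\max\Big(\frac{|x'-x|}{r_*},\frac{r_*}{|x'-x|}\Big)^{bp}P_f(dx').
\]
There are constants $A,c_0>0$ such that, with probability $1-o(1)$,
\begin{itemize}
\item[(i)] $U(X)\le A^p$;
\item[(ii)] the distance from $y-f(X)$ to the line spanned by $y-f(X')$ is at least $c_0\sigma\sqrt d$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app:spread}.\end{proof}

Whether the posterior can be approximated now depends on one number, the predictive variance at the true parameter. The threshold is $\sigma^2/d$.

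\begin{proposition}\label{prop:tv}
Consider any sequential design.
\begin{itemize}
\item[(i)] For every $\tau>0$, and without restriction on $p,d,N$,
\[
\E\,\TV(P_f,P_n)\le3\tau+2\,\PP\big(s_n(X)>\tau\sigma/\sqrt d\ \text{ or }\ |y-m_n(X)|^2>7d\,v_n(X)\big).
\]
\item[(ii)] For each fixed $M\ge1$ and every $\F_n$-measurable density $q$,
\[
\big(1-\E\,\TV(P_f,qP_0)\big)^2\le\PP\big(s_n(X)^2<M\sigma^2/d\big)+e^{-c_0^2M/512}+o(1).
\]
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:tv}.\end{proof}

It remains to prove a converse to Lemma \ref{lem:greedy}. Define
\[
\Psi(K)=K\log(1+p/K)+p\log(1+K/p).
\]
This function is increasing and concave, and it vanishes at $0$. Multiplying $K$ by a constant therefore changes $\Psi(K)$ by at most a constant factor. Also $\Psi(1)\asymp\log p$, and $\log\binom{p+K}K\le\Psi(K)$ for integer $K$.

\begin{lemma}\label{lem:var}
Fix $A_1\ge1$. Let $Q$ be a probability measure on $\X$, supported in a ball of radius $r\le A_1$. Suppose that every ball of radius $\theta r$ has mass at most $(A_1\theta)^{bp}$, for all $\theta>0$. There are constants $K_0,c>0$, which may depend on $A_1$, such that for $K\ge K_0$ and any design with $n\le e^{c\Psi(K)}$ points,
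\[
Q\big(s_n^2\ge c(r^2/K)^\nu\big)>0 .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:var}.\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $K_\fix=(pN)^{1/\nu}$ and $K_\seq=\max(1,r_*^2K_\fix)$. For every $\varepsilon\in(0,1)$,
\[
c\Psi(K_\fix)\le\log(p+n_\fix)\le C\Psi(K_\fix),\qquad
c\Psi(K_\seq)\le\log(p+n_\seq)\le C\Psi(K_\seq).
\]
The upper bounds are attained by the surrogate posterior $P_n$, as follows.
\begin{itemize}
\item[(i)] The greedy D-optimal design satisfies $\E\,\TV(P_f,P_n)\le\varepsilon$ for all $n\ge e^{C\Psi(K_\fix)}$.
\item[(ii)] If $\alpha\beta>1$, there is a constant $H_0$ with the following property. For any fixed $H\ge H_0$, the CSQ design with $h\in[H_0d,Hd]$ satisfies $\E\,\TV(P_f,P_n)\le\varepsilon$ for all $n\ge e^{C\Psi(K_\seq)}$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\subsection{Models with many outputs}
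The degree of the polynomial in Theorem \ref{th:loc} may be large. When outputs are plentiful, the number of runs becomes nearly linear in $p$.

\begin{theorem}\label{th:many}
Let $\nu>1$. There are positive constants $\theta,\kappa,c,C$, depending only on $\nu$ and $\ell$, with the following property. For all $p\ge1$ and $N\ge16$, let $n=\lceil Cp\log\log N\rceil$ and $d\ge Cn$. Then CSQ with $h=2\theta d$ satisfies
\[
\E\,\TV(P_f,P_n)\le C\sqrt d\,N^{-\kappa}+4e^{-cd}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:many}.\end{proof}

\section{Application}\label{sec:app}
Let $N$ vary with $p$. We have $\Psi(K)=O(\log p)$ exactly when $K$ is bounded. By Theorem \ref{th:main}, $n_\fix$ is therefore never polynomial in $p$, whereas
\[
n_\seq=p^{O(1)}\quad\Longleftrightarrow\quad\nu>1,\quad\alpha>1\quad\text{and}\quad\liminf_{p\to\infty}Np^{-1/(\nu-1)}>0 .
\]
Table \ref{tab} gives the orders for the widely used Mat\'ern $5/2$ kernel. With twice as many outputs as parameters and $N=p^{3/2}$, CSQ needs polynomially many runs and every fixed design needs exponentially many. With half as many outputs as parameters, every sequential design needs exponentially many as well.

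\begin{table}[ht]
\centering
\caption{Order of $\log(p+n)$ for the optimal number $n$ of runs, when $\nu=5/2$.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
&$N=1$&$N=p^{1/3}$&$N=p^{2/3}$&$N=p^{3/2}$&$N=p^2$\\
\midrule
Fixed, or sequential with $\alpha<1$&$p^{2/5}\log p$&$p^{8/15}\log p$&$p^{2/3}\log p$&$p$&$p\log p$\\
Sequential with $\alpha>1$ (CSQ)&$p^{2/5}\log p$&$p^{1/5}\log p$&$\log p$&$\log p$&$\log p$\\
\bottomrule
\end{tabular}
\end{table}

Rough models separate estimation from uncertainty quantification. Let $\nu<1$ and $\alpha\nu>1$. By Theorem \ref{th:loc}, polynomially many runs locate $X$ to within a constant times the width of the true posterior. However, $K_\seq=p^{1/\nu}$ for every $N$, so approximating that posterior in total variation takes $p^{\Theta(p)}$ runs.

\section*{Conclusion}
In this model, sequential design removes the curse of dimensionality exactly when the direct model is smooth, its outputs outnumber its parameters, and the observations are numerous enough. CSQ is then optimal up to a constant factor in the logarithm of the cost. Any threshold $h=O(d)$ locates the parameter, and a large enough multiple of $d$ recovers the whole posterior.

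The results count runs of the direct model, and not the work needed to optimize the criterion or to sample $P_n$. They assume known hyperparameters, a common kernel for all outputs and isotropic noise. The critical cases $\alpha\beta=1$ and $\nu=1$, the constants in the exponents, and the behavior of unconstrained IP-SUR in high dimension remain open.

\begin{thebibliography}{99}
\bibitem[Bect et al.(2019)]{BBG19} Bect, J., Bachoc, F., and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25.
\bibitem[Davidson and Szarek(2001)]{DS01} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I.
\bibitem[de Freitas et al.(2012)]{FSZ12} de Freitas, N., Smola, A., and Zoghi, M. (2012). Exponential regret bounds for Gaussian process bandits with deterministic observations. \emph{ICML}.
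\bibitem[DeVore et al.(2013)]{DPW13} DeVore, R., Petrova, G., and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.}, 37.
\bibitem[Eldan(2013)]{E13} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23.
\bibitem[Fyodorov(2019)]{F19} Fyodorov, Y. V. (2019). A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise. \emph{J. Stat. Phys.}, 175.
\bibitem[Ghorbani et al.(2021)]{GMMM21} Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49.
\bibitem[Helin et al.(2023)]{HSTZ23} Helin, T., Stuart, A. M., Teckentrup, A. L., and Zygalakis, K. C. (2023). Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures. arXiv:2302.04518.
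\bibitem[Khartov and Limar(2021)]{KL21} Khartov, A. A. and Limar, I. A. (2021). Asymptotic analysis in multivariate average case approximation with Gaussian kernels. arXiv:2101.06331.
\bibitem[Kim and Sanz-Alonso(2025)]{KS25} Kim, H. and Sanz-Alonso, D. (2025). Enhancing Gaussian process surrogates for optimization and posterior approximation via random exploration. \emph{SIAM/ASA J. Uncertain. Quantif.}
\bibitem[Lartaud et al.(2024)]{LHG24} Lartaud, P., Humbert, P., and Garnier, J. (2024). Sequential design for surrogate modeling in Bayesian inverse problems. arXiv:2402.16520.
\bibitem[Li(2026)]{Li26} Li, D. (2026). Robust surrogate-based Bayesian inference via sampling-based adaptive active learning (SALE). arXiv:2608.00841.
\bibitem[Montanari and Subag(2023)]{MS23} Montanari, A. and Subag, E. (2023). Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326.
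\bibitem[Salatovic et al.(2026)]{STK26} Salatovic, S., Teckentrup, A. L., and Krumscheid, S. (2026). Multilevel Gaussian processes with applications to inverse problems. arXiv:2610.23202.
\bibitem[Santin and Haasdonk(2017)]{SH17} Santin, G. and Haasdonk, B. (2017). Convergence rate of the data-independent P-greedy algorithm in kernel-based approximation. \emph{Dolomites Res. Notes Approx.}, 10.
\bibitem[Sinsbeck and Nowak(2017)]{SN17} Sinsbeck, M. and Nowak, W. (2017). Sequential design of computer experiments for the solution of Bayesian inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.}, 5.
\bibitem[Stange and Ginsbourger(2023)]{SG23} Stange, P. and Ginsbourger, D. (2023). Consistency of some sequential experimental design strategies for excursion set estimation based on vector-valued Gaussian processes. arXiv:2310.07315.
\bibitem[Stuart and Teckentrup(2018)]{ST18} Stuart, A. M. and Teckentrup, A. L. (2018). Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. \emph{Math. Comp.}, 87.
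\bibitem[Zdeborov\'a and Krzakala(2016)]{ZK16} Zdeborov\'a, L. and Krzakala, F. (2016). Statistical physics of inference: thresholds and algorithms. \emph{Adv. Phys.}, 65.
\end{thebibliography}

\appendix
\section{Additional proofs}
We repeatedly use two standard bounds for $G\sim\mathcal N(0,I_d)$ and $t>0$:
\begin{equation}\label{eq:gauss}
\PP(|G|>\sqrt d+t)\le e^{-t^2/2},\qquad\PP(|G|\le t\sqrt d)\le(\sqrt e\,t)^d .
\end{equation}

\subsection{Proof of Lemma \ref{lem:events}}\label{app:events}
We condition on $X$ throughout.

\emph{The event $\Omega_1$.} Write $v=v_n(X)$ and $R=y-m_n(X)$. For $u>0$, put
\[
M_n^u=\frac{g_{v+u}(R)}{g_v(R)}=\Big(\frac v{v+u}\Big)^{d/2}\exp\Big(\frac{u|R|^2}{2v(v+u)}\Big).
\]
The numerator equals $\E_y[g_{\sigma^2+u}(y-f(X))\mid\F_n]$ and the denominator is $L_n(X)$. By \eqref{eq:change}, $(M^u_n)_n$ is a martingale with mean one under $\PP(\cdot\mid X)$. By Ville's inequality, it stays below $e^d$ with probability at least $1-e^{-d}$. Take a union bound over the at most $Cp$ values $u=2^j\sigma^2\le4$, $j\ge0$. For each $n$, one of these values lies in $[v,2v]$ and gives $M_n^u\ge3^{-d/2}e^{|R|^2/(4v)}$. Thus $|R|^2\le(4+2\log3)dv\le7dv$.

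\emph{Regular steps.} Let $x$ be $\F_n$-measurable. Given $\F_n$, the vector $f(x)-m_n(x)$ is Gaussian with mean $k_n(x,X)R/v$ and covariance at most $s_n(x)^2I_d$. If $|R|^2\le7dv$, this mean has norm at most $\sqrt{7d}\,s_n(x)$. Since $\sqrt7+1+\sqrt2<6$, inequality \eqref{eq:reg} then fails with conditional probability at most $e^{-d}$. Apply this to $x_{n+1}$ and $\hat x_n$.

\emph{The event $\Omega_2$.} Here $d\ge p$. For dyadic $r\in[\sigma^{1/\beta},1]$, let $S_r=\{x\in\X:r/2<|x-X|\le r\}$. Fix $\theta\in(0,1/2)$. For $j\ge0$, let $\mathcal S_j\subset S_r$ be a $2^{-j}\theta r$-net with at most $(3\cdot2^j/\theta)^p$ points. Link each point of $\mathcal S_{j+1}$ to a nearest point of $\mathcal S_j$, and put
\[
t_j^2=2p\big(j+1+\log(3\cdot2^{j+1}/\theta)\big).
\]
By \eqref{eq:metric} and \eqref{eq:gauss}, with probability at least $1-2e^{-p}$, the increment of $f$ along every link of every level $j$ has norm at most $C(2^{-j}\theta r)^\beta(\sqrt d+t_j)$. Sum over $j$ and use the continuity of $f$. For each $x\in S_r$ there is then $x'\in\mathcal S_0$ with
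\[
|f(x)-f(x')|\le\omega r^\beta\sqrt d,\qquad\text{where }\omega=C\theta^\beta\sqrt{\log(3/\theta)} .
\]
By \eqref{eq:gauss}, the probability that some $x'\in\mathcal S_0$ satisfies $|f(x')-f(X)|\le2\omega r^\beta\sqrt d$ is at most $(3/\theta)^p(C\omega)^d$. The constants so far do not depend on $\theta$. Since $\alpha\beta>1$, a small constant $\theta$ makes this probability at most $e^{-p}$.

Outside these events, $|f(x)-f(X)|\ge\omega|x-X|^\beta\sqrt d$ on $S_r$. There are at most $Cp$ shells, and the remaining points satisfy $|x-X|^\beta\le\sigma$. Finally, $|y-f(X)|\le3\sigma\sqrt d$ except with probability $e^{-d}$. Together these bounds give $\Omega_2$. \qed

\subsection{Proof of Lemma \ref{lem:greedy}}\label{app:greedy}
By stationarity we may center the ball at $0$. Put $J=K+1$ and $\Lambda=J/(4er^2)$. Approximate $\phi(x)(\lambda,\omega)$ by its Taylor polynomial of degree $K$ in $x$ when $\lambda\le\Lambda$, and by $0$ otherwise. The approximations lie in one subspace of $\mathbb H$ of dimension at most $D$. For $\lambda\le\Lambda$ and $|x|\le r$, the mean squared remainder over $\omega$ is at most
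\[
\frac{(2\lambda r^2)^J(2J-1)!!}{(J!)^2}\le\frac{(4\lambda r^2)^J}{J!}\le(\lambda/\Lambda)^J .
\]
The squared error in $\mathbb H$ is therefore at most $\int\min(1,(\lambda/\Lambda)^J)\mu(d\lambda)$. In case (a) we have $J\ge\nu+1$, and by \eqref{eq:tail} this is at most
\[
(\nu+1)\int_0^1t^\nu\mu([t\Lambda,\infty))\,dt\le C\Lambda^{-\nu}.
\]
In case (b) it is at most $\Lambda^{-\gamma}\int\lambda^\gamma\mu(d\lambda)\le Cr^{2\gamma}$, because $\gamma\le2$ and $\gamma<\nu$. In both cases the error is at most $\eta$.

The Gram matrix of the $T$ points has trace $T$, and its $T-D$ smallest eigenvalues sum to at most $T\eta^2$. By the inequality of arithmetic and geometric means, its determinant is at most
\[
\Big(\frac TD\Big)^D\Big(\frac{T\eta^2}{T-D}\Big)^{T-D}\le2^T\eta^{2(T-D)} .
\]
This determinant is the product of the successive conditional variances of the $T$ points. Conditioning on the other earlier design points can only decrease them. The product of the $T$ values $s_n(x_{n+1})^2$ thus obeys the same bound, which proves the first claim. The second follows from $\sqrt2\,e<4$. \qed

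\subsection{Proof of Theorem \ref{th:loc} (localization)}\label{app:loc}
By Lemma \ref{lem:events} and Markov's inequality, every deterministic block of $2T$ steps satisfies
\begin{equation}\label{eq:block}
\PP(\Omega_1,\text{ fewer than $T$ steps of the block are regular})\le4e^{-d}.
\end{equation}
Work on $\Omega_1\cap\Omega_2$, and consider a block with at least $T$ regular steps. Suppose that $s_n(X)\le t$ at its start, where $4\sqrt{A_H}\,\sigma\le t\le1$. We claim that $s_n(X)\le t/2$ at its end, if $T$ is a suitable power of $p$.

Otherwise $s_n(X)>t/2$ throughout the block. By Lemma \ref{lem:key}, every regular step then satisfies
\[
|x_{n+1}-X|\le Ct^{1/\beta},\qquad s_n(x_{n+1})^2\ge\frac{t^2}{4A_H}-\sigma^2>\frac{t^2}{9A_H}.
\]
Apply Lemma \ref{lem:greedy}(a) with $r=Ct^{1/\beta}$ and $\eta=t/(12\sqrt{A_H})$. Since $t^{\nu/\beta}\le t$, a constant $K$ is admissible. Since $\log(1/\eta)\le Cp$, it is enough to take $T=\lceil Cp(p+1)^K\rceil$. Some regular step then has $s_n(x_{n+1})\le t/(3\sqrt{A_H})$, a contradiction.

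We start from $s_0(X)=1$. After at most $Cp$ blocks, that is after $n_1\le p^C$ steps, we obtain $s_{n_1}(X)\le C\sigma$. At any later regular step, Lemma \ref{lem:key} gives $|x_{n+1}-X|\le C\sigma^{1/\beta}$. By Lemma \ref{lem:events} and \eqref{eq:block}, the total probability of failure is at most $Cpe^{-p}$. \qed

\subsection{Proof of Lemma \ref{lem:spread}}\label{app:spread}
Put $\bar Z=r_*^{p-\beta d}$.

\emph{Step 1: $Z\ge e^{-Cp}\bar Z$ with probability $1-o(1)$.} Suppose that $\alpha\beta<1$. Given $f$, the density of $y$ is $Z$. With probability $1-o(1)$, $y$ lies in the ball of radius $2\sqrt d$, whose volume is at most $C^d$. Hence $\PP(Z<z)\le C^dz+o(1)$, and the claim follows.

Suppose that $\alpha\beta>1$. By convexity, $S=X+r_*(\X-X)$ is contained in $\X$, and $P_0(S)=r_*^p$. For each $x\in S$, by \eqref{eq:metric} and \eqref{eq:gauss}, $|y-f(x)|\le C\sigma\sqrt d$ except with probability $e^{-d}$. By Markov's inequality, with probability $1-o(1)$ this holds on half of $S$. Then $Z\ge e^{-Cp}r_*^p\sigma^{-d}=e^{-Cp}\bar Z$.

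\emph{Step 2: proof of (i).} Write $\rho=|x-X|$ and $\delta=\|\phi(x)-\phi(X)\|$. Given $X$, we have $y-f(x)\sim\mathcal N(0,(\delta^2+\sigma^2)I_d)$. Therefore
\[
\E[L(x)\mid X]=\big(2\pi(\delta^2+2\sigma^2)\big)^{-d/2}\le C^p\max(\rho^\beta,\sigma)^{-d}.
\]
In polar coordinates around $X$,
\begin{equation}\label{eq:first}
\E[Z\,U(X)]\le C^p\int_0^1\max(\rho/r_*,r_*/\rho)^{bp}\max(\rho^\beta,\sigma)^{-d}\,p\rho^{p-1}d\rho\le C^p\bar Z .
\end{equation}
For the last inequality, suppose first that $\alpha\beta<1$. The integrand is then at most $p\rho^{p-bp-\beta d-1}$, and $p-bp-\beta d\ge bp-1$. If $\alpha\beta>1$, split the integral at $r_*$. Use $b\le1/2$ below $r_*$ and $\beta d-p-bp\ge bp$ above it. Each part is at most $C\bar Z$. Step 1 and Markov's inequality now give (i).

\emph{Step 3: proof of (ii).} Let $\theta\in(0,1)$. Points with $\delta<\theta\sigma$ satisfy $\rho\le C\theta^{1/\beta}r_*$. When (i) holds, their $P_f$-mass is at most $A^p(C\theta^{1/\beta})^{bp}$. We fix $\theta$ so that this is at most $e^{-p}$.

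Now fix $X$ and a point $x$ with $\delta\ge\theta\sigma$. Put $\zeta=y-f(X)$ and $\zeta'=y-f(x)$. After reweighting by $L(x)$, the density of $(\zeta,\zeta')$ is proportional to
\[
\exp\Big(-\frac{|\zeta|^2}{2\sigma^2}-\frac{|\zeta-\zeta'|^2}{2\delta^2}-\frac{|\zeta'|^2}{2\sigma^2}\Big).
\]
Given $\zeta'$, the vector $\zeta$ is then Gaussian, with mean parallel to $\zeta'$ and variance $(\sigma^{-2}+\delta^{-2})^{-1}\ge\theta^2\sigma^2/2$ in each direction. Let $E_x$ be the event $\operatorname{dist}(\zeta,\R\zeta')<c_0\sigma\sqrt d$. By \eqref{eq:gauss} in dimension $d-1$,
\[
\E[L(x)\mathbf 1_{E_x}\mid X]\le(Cc_0/\theta)^{d-1}\,\E[L(x)\mid X].
\]
Integrate over $x$, and use \eqref{eq:first}, $U\ge1$ and Step 1. The probability that (ii) fails is at most $o(1)+e^{Cp}(Cc_0/\theta)^{d-1}$. This is $o(1)$ for a small constant $c_0$. \qed

\subsection{Proof of Proposition \ref{prop:tv}}\label{app:tv}
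\emph{(i)} The triangle inequality gives $Z\,\TV(P_f,P_n)\le\int|L-L_n|\,dP_0$. By \eqref{eq:change},
\[
\E\,\TV(P_f,P_n)\le\E\,e_n(X),\qquad e_n(x)=\E_y\big[\,|L(x)/L_n(x)-1|\;\big|\;\F_n\big]\le2 .
\]
Drop the arguments $n$ and $x$. The ratio $L/L_n$ is the density of $\mathcal N(m+s^2(y-m)/v,\,(s^2\sigma^2/v)I_d)$ with respect to $\mathcal N(m,s^2I_d)$. By Pinsker's inequality, when $|y-m|^2\le7dv$,
\[
e_n^2\le\frac{s^2|y-m|^2}{v^2}+d\Big(\frac{\sigma^2}v-1+\log\frac v{\sigma^2}\Big)\le\frac{8ds^2}{\sigma^2}.
\]
This proves (i).

\emph{(ii)} Let $O=1-\TV(P_f,qP_0)=\int\min(L/Z,q)\,dP_0$, and write $O^2$ as an integral over pairs $(x,x')$. Put $\zeta=(y-f(x))/\sigma$ and $\zeta'=(y-f(x'))/\sigma$. Let $\mathcal G$ be the set of pairs such that
\[
\max(s_n(x),s_n(x'))^2\ge M\sigma^2/d,\qquad\operatorname{dist}(\zeta,\R\zeta')\ge c_0\sqrt d,\qquad\operatorname{dist}(\zeta',\R\zeta)\ge c_0\sqrt d .
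\]
Outside $\mathcal G$, bound each minimum by $L/Z$. By Lemma \ref{lem:spread}(ii) and the exchangeability of $X$ and $X'$, these pairs contribute at most $\PP(s_n(X)^2<M\sigma^2/d)+o(1)$ to $\E O^2$.

On $\mathcal G$, bound each minimum by $(Lq/Z)^{1/2}$. The factor $Z$ then cancels in \eqref{eq:change}, so the contribution is at most
\begin{equation}\label{eq:pair}
\int\E_y\iint\mathbf 1_{\mathcal G}\sqrt{q(x)q(x')L(x)L(x')}\,P_0(dx)P_0(dx')\,dy .
\end{equation}
We claim that, for every $y$, $x$ and $x'$,
\begin{equation}\label{eq:claim}
\E_y\big[\mathbf 1_{\mathcal G}\sqrt{L(x)L(x')}\mid\F_n\big]\le\epsilon_M\sqrt{L_n(x)L_n(x')},\qquad\epsilon_M=e^{-c_0^2M/512}+\frac{4M}{c_0^2d}.
\end{equation}
Given this claim, \eqref{eq:pair} is at most $\epsilon_M\int\E_y(\int\sqrt{qL_n}\,dP_0)^2dy\le\epsilon_M\int\E_yZ_n\,dy=\epsilon_M$. Part (ii) then follows from $(\E O)^2\le\E O^2$.

To prove \eqref{eq:claim}, condition on $\F_n$. We may assume that $s_n(x)\ge s_n(x')$ and $s_n(x)^2\ge M\sigma^2/d$. Put
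\[
a=\sqrt{M/d}\le1,\qquad a'=a\,k_n(x,x')/s_n(x)^2,
\]
so that $|a'|\le a$. Let $\Sigma$ be the $2\times2$ covariance matrix of one coordinate of $(\zeta,\zeta')$. Then $\Sigma\succeq\Sigma e_1e_1^T\Sigma/\Sigma_{11}\succeq(a,a')^T(a,a')$. Hence, in law,
\[
(\zeta,\zeta')=(R-aG,\ R'-a'G),
\]
with $G\sim\mathcal N(0,I_d)$ independent of $(R,R')$.

Fix $(R,R')$. Reweight the law of $G$ by $L(x)$, by $L(x')$ and by $\sqrt{L(x)L(x')}$. This gives isotropic Gaussian laws $Q_1,Q_2,Q_3$ with variances at most one and respective means
\[
\frac{aR}{1+a^2},\qquad\frac{a'R'}{1+a'^2},\qquad\frac{aR+a'R'}{2+a^2+a'^2}.
\]
By their definition,
\[
\E_G\big[\mathbf 1_{\mathcal G}\sqrt{L(x)L(x')}\big]=\sqrt{\E_GL(x)\,\E_GL(x')}\;\cdot\int\sqrt{dQ_1dQ_2}\;\cdot Q_3(\mathcal G).
\]
Put $\Gamma=(1+a'^2)aR-(1+a^2)a'R'$. There are two cases.

If $|\Gamma|\ge c_0\sqrt M/2$, the means of $Q_1$ and $Q_2$ are at distance at least $|\Gamma|/4$. Then $\int\sqrt{dQ_1dQ_2}\le e^{-|\Gamma|^2/128}\le e^{-c_0^2M/512}$.

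If $|\Gamma|<c_0\sqrt M/2$, consider $\Delta=a\zeta-a'\zeta'$. On $\mathcal G$ we have $|\Delta|\ge c_0\sqrt M$. Under $Q_3$, the mean of $\Delta$ is $2\Gamma/(2+a^2+a'^2)$, and its total variance is at most $(a^2-a'^2)^2d\le M^2/d$. Chebyshev's inequality gives $Q_3(\mathcal G)\le4M/(c_0^2d)$.

In both cases the product of the last two factors is at most $\epsilon_M$. Averaging over $(R,R')$ with the Cauchy--Schwarz inequality proves \eqref{eq:claim}. \qed

\subsection{Proof of Lemma \ref{lem:var}}\label{app:var}
Let $s_{n,\lambda}^2$ be the kriging variance of the same design for the kernel $e^{-\lambda|x-x'|^2}$. Optimizing the kriging weights separately for each $\lambda$ shows that $s_n^2\ge\int s_{n,\lambda}^2\,\mu(d\lambda)$. Take $K_0\ge A_1^2$, so that $K/r^2\ge1$. By \eqref{eq:tail}, it is enough to find a probability measure $Q'\ll Q$ such that
\begin{equation}\label{eq:goal}
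\int s_{n,\lambda}^2\,dQ'\ge\tfrac34\qquad\text{for all }\lambda\in[K/r^2,2K/r^2].
\end{equation}
For any feature map $\phi_\lambda$ of the Gaussian kernel, $s_{n,\lambda}^2=1-\|\Pi\phi_\lambda\|^2$, where $\Pi$ is an orthogonal projection of rank at most $n$. For any bounded map $\chi$ into the feature space, the Cauchy--Schwarz inequality for the Hilbert--Schmidt product gives
\begin{equation}\label{eq:HS}
\int\|\Pi\chi\|^2dQ'\le\Big(n\iint\langle\chi(x),\chi(x')\rangle^2\,Q'(dx)Q'(dx')\Big)^{1/2}.
\end{equation}
Define $\Phi(t)=\max_{u\in\R^p}\int e^{-t|x-u|^2/2}Q(dx)$. The integral is the expected mass of a ball of radius $\sqrt{2E/t}$, where $E$ is a standard exponential variable. The assumption on $Q$ thus gives
\begin{equation}\label{eq:Phi}
\Phi(t)\le\Big(\frac{2A_1^2}{tr^2}\Big)^{bp/2}\Gamma(1+bp/2)\le\Big(\frac{Cp}{tr^2}\Big)^{bp/2}.
\end{equation}
We distinguish three ranges, with $C_1$ a large constant and $c_1$ a small one.

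\emph{Case $K\ge C_1p$.} Take $Q'=Q$ and $\chi=\phi_\lambda$. The double integral in \eqref{eq:HS} is at most $\Phi(4\lambda)\le(p/K)^{bp/4}$. In this range $\Psi(K)\le Cp\log(K/p)$, so \eqref{eq:goal} holds when $c$ is small.

\emph{Case $K_0\le K\le c_1p$.} The support condition gives $\Phi(p/r^2)\ge e^{-p/2}$. By \eqref{eq:Phi}, $\Phi(2^{j_0}p/r^2)\le e^{-p}$ for some constant integer $j_0$. There is therefore $t=2^jp/r^2$, with $0\le j<j_0$, such that
\[
\Phi(2t)\le e^{-p/(2j_0)}\Phi(t).
\]
Let $u$ attain $\Phi(t)$, and put $Q'(dx)=\Phi(t)^{-1}e^{-t|x-u|^2/2}Q(dx)$. Let $z,z'$ be independent copies of $x-u$ under $Q'$. They have two properties.

First, $\E e^{-t|z|^2/2}\le\Phi(2t)/\Phi(t)$. By Markov's inequality, $t|z|^2\ge p/(2j_0)$ except with probability $e^{-p/(4j_0)}$. On that event $|z|^2\ge c_2r^2$, where $c_2=2^{-j_0}/(2j_0)$.

Second, comparing the maximizer $u$ with $u+w/t$ gives $\E e^{w\cdot z}\le e^{|w|^2/(2t)}$ for all $w\in\R^p$. Let $G\sim\mathcal N(0,I_p)$ be independent of $z$. For $s^2\le t^2/2$,
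\begin{equation}\label{eq:mgf}
\E e^{sz\cdot z'}\le\E e^{s^2|z|^2/(2t)}=\E e^{sG\cdot z/\sqrt t}\le\E e^{s^2|G|^2/(2t^2)}\le e^{ps^2/t^2}.
\end{equation}

Put $J=\lfloor c_2K\rfloor$. Each term of the expansion
\[
e^{-\lambda|z-z'|^2}=\sum_{i\ge0}e^{-\lambda|z|^2-\lambda|z'|^2}\frac{(2\lambda z\cdot z')^i}{i!}
\]
is a positive semidefinite kernel. We can thus take $\phi_\lambda=\chi_0\oplus\chi$, where $\chi_0$ represents the terms $i<J$ and $\chi$ represents the others. The quantity $\|\chi_0\|^2$ is the probability that a Poisson variable with mean $2\lambda|z|^2$ is less than $J$. By the first property, this mean is at least $2c_2K\ge2J$ with probability $1-o(1)$. Chebyshev's inequality then gives $\int\|\chi_0\|^2dQ'\le1/16$ when $K_0$ and $p$ are large.

For the other part, Taylor's formula and $2|z\cdot z'|\le|z|^2+|z'|^2$ give $|\langle\chi(z),\chi(z')\rangle|\le|2\lambda z\cdot z'|^J/J!$. Using \eqref{eq:mgf} with $s=\pm t\sqrt{J/p}$, we get $\E(z\cdot z')^{2J}\le(2J)!\,e^Js^{-2J}$. Since $\lambda/t\le2K/p$, the double integral in \eqref{eq:HS} is at most
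\[
\Big(\frac{16e\lambda^2p}{t^2J}\Big)^J\le(CK/p)^J\le(K/p)^{J/2},
\]
provided that $c_1$ is small. In this range $\Psi(K)\le CK\log(p/K)$, so $\int\|\Pi\chi\|^2dQ'\le1/16$ when $c$ is small. The triangle inequality gives $\int\|\Pi\phi_\lambda\|^2dQ'\le1/4$, which is \eqref{eq:goal}.

\emph{Case $c_1p<K<C_1p$.} Apply the preceding case with $c_1p$ in place of $K$. This only increases $(r^2/K)^\nu$, and it changes $\Psi(K)$ by a bounded factor. \qed

\subsection{Proof of Theorem \ref{th:main} (optimal number of runs)}\label{app:main}
\emph{Upper bounds.} Put $\eta=\varepsilon\sigma/(24\sqrt d)$, so that $\log(1/\eta)\le Cp$. By Proposition \ref{prop:tv}(i) and Lemma \ref{lem:events}, it is enough to obtain $s_n(X)\le4\eta$ with probability $1-o(1)$. Once true, this inequality holds for all larger $n$.

For the D-optimal design, $s_n(X)\le s_n(x_{n+1})$ at every step. Lemma \ref{lem:greedy}(a) applies with $r=1$ and some $K\le CK_\fix$. It requires at most $Cp\binom{p+K}K\le e^{C\Psi(K_\fix)}$ steps. This proves (i). It also gives the upper bound on $n_\seq$ when $\alpha\beta<1$, because then $K_\seq=K_\fix$.

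Now let $\alpha\beta>1$. Put $H_0=(7+\log A_0)/2$, where $A_0$ is the constant of Lemma \ref{lem:key} for $H=0$. On $\Omega_1\cap\Omega_2$, at a regular step, that lemma applies to $\hat x_n$. With \eqref{eq:loglik} it gives
\[
\log L_n(\hat x_n)-\log L_n(X)\le\frac d2\Big(\log\frac{v_n(X)}{v_n(\hat x_n)}+7\Big)\le H_0d .
\]
Hence $X\in\B_n(h)$, and the CSQ rule ensures that $s_n(X)\le s_n(x_{n+1})$.

By Appendix \ref{app:loc}, with probability $1-o(1)$, all regular steps after $n_1\le p^C$ satisfy $|x_{n+1}-X|\le Cr_*$. Lemma \ref{lem:greedy}(a) applies with $r=Cr_*$, some $K\le CK_\seq$ and some $T\le e^{C\Psi(K_\seq)}$. By \eqref{eq:block}, with probability $1-o(1)$ the next $2T$ steps include $T$ regular ones. Then $s_{n_1+2T}(X)\le4\eta$, which proves (ii).

\emph{Lower bound for sequential designs.} Fix $M\ge1$ with $e^{-c_0^2M/512}\le(1-\varepsilon)^2/2$, and put $w=M\sigma^2/d$. By Proposition \ref{prop:tv}(ii), every estimator has expected error greater than $\varepsilon$ as soon as $\PP(s_n(X)^2<w)=o(1)$.

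Let $K=c'r_*^2K_\fix$, where $c'$ is a small constant chosen below. If $K<K_0$, then $\Psi(K_\seq)\le C\log p$ and there is nothing to prove. Otherwise, let $n\le e^{c\Psi(K)}$ and consider the set
\[
S=\{x\in\X:\ s_n(x)^2<w,\ U(x)\le A^p\},
\]
which is determined by $(y,f)$. We claim that $P_f(S)<1/p$.

Suppose not. Put $A'=(eA)^{1/b}$ and $r=A'r_*$. For $x\in S$, Markov's inequality gives
\[
P_f(|x'-x|>r)\le e^{-p},\qquad P_f(|x'-x|\le\theta r_*)\le A^p\theta^{bp}\quad(\theta>0).
\]
Pick $x_0\in S$. The set $S\cap\{|x-x_0|\le r\}$ has $P_f$-mass at least $1/(2p)$. Let $Q$ be $P_f$ conditioned on this set. A ball of radius $\theta r$ that meets $S$ is contained in a ball of radius $2\theta r$ centered in $S$. Its $Q$-mass is therefore at most $2pA^p(2A'\theta)^{bp}\le(A_1\theta)^{bp}$, for a constant $A_1\ge A'$.

By Lemma \ref{lem:var}, some point of $S$ satisfies
\[
s_n^2\ge c(r^2/K)^\nu\ge\frac{c}{(c')^\nu pN}.
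\]
The constants $A_1$, $K_0$ and $c$ do not depend on $c'$. We choose $c'$ so that the right-hand side is at least $w=M/(dN)$. This contradicts the definition of $S$ and proves the claim.

Given $(y,f)$, the law of $X$ is $P_f$. By Lemma \ref{lem:spread}(i),
\[
\PP(s_n(X)^2<w)\le1/p+\PP(U(X)>A^p)=o(1).
\]
Hence $n_\seq>e^{c\Psi(K)}$, and $\Psi(K)\ge c\Psi(K_\seq)$.

\emph{Lower bound for fixed designs.} Given $X$, the law of $y$ is $\mathcal N(0,(1+\sigma^2)I_d)$. Thus $X$ is independent of $y$, and hence of the design. If $S=\{s_n^2<w\}$ had $P_0$-mass at least $1/p$, then $Q=P_0(\cdot\mid S)$ would give mass at most $\min(1,p(\theta/a_0)^p)\le(2\theta/a_0)^{bp}$ to each ball of radius $\theta$. Lemma \ref{lem:var}, with $r=1$ and $K=c'K_\fix$, excludes this for $n\le e^{c\Psi(K)}$. So $\PP(s_n(X)^2<w)\le1/p$, and we conclude as before. \qed

\subsection{Proof of Theorem \ref{th:many} (many outputs)}\label{app:many}
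\emph{Step 1: a subspace of dimension $p$.} Let $V\subset\mathbb H$ be spanned by the vectors $i\omega_l\mathbf 1_{\{\lambda\le1/4\}}$, $1\le l\le p$. They are orthogonal and have norm at most one. Their inner products with $\phi(x)$ form the vector
\[
\int_{(0,1/4]}\sqrt{2\lambda}\,e^{-\lambda|x|^2}x\,\mu(d\lambda).
\]
For $|x|\le1$, the Jacobian of this map is symmetric and bounded below by $cI_p$. By \eqref{eq:metric}, the projection $\Pi_V$ onto $V$ therefore satisfies
\begin{equation}\label{eq:V}
\|\Pi_V(\phi(x)-\phi(x'))\|\ge c_3\|\phi(x)-\phi(x')\|\qquad(x,x'\in\X).
\end{equation}
Fix $\theta\in(0,1/100]$ with $9\sqrt\theta\le c_3/4$.

\emph{Step 2: an approximate isometry.} Condition on $X$. Add to $\mathbb H$ an orthogonal unit vector $e$ that represents the noise. We can write $f(x)=W\phi(x)$ and $y=W\psi$, where $\psi=\phi(X)+\sigma e$ and $W$ consists of $d$ independent isonormal processes.

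Apply the Gram--Schmidt procedure to $\psi,\phi(x_1),\dots,\phi(x_n)$. Each new unit vector is determined by the values of $W$ on the previous ones and is orthogonal to them. Their images under $W$ are therefore independent standard Gaussian vectors. If there are fewer than $n+1$ of them, add independent ones.

The singular values of a $d\times(n+1)$ standard Gaussian matrix lie within $\sqrt{n+1}+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ \citep[Theorem II.13]{DS01}. Since $d\ge Cn$, with probability at least $1-2e^{-cd}$,
\begin{equation}\label{eq:iso}
(1-\theta)\|u\|^2\le|Wu|^2/d\le(1+\theta)\|u\|^2\quad\text{for all }u\in\operatorname{span}(\psi,\phi(x_1),\dots,\phi(x_n)).
\end{equation}
We work on this event from now on.

\emph{Step 3: the constraint set.} Fix $j\le n$ and let $\Pi_j$ project onto the span of $\phi(x_1),\dots,\phi(x_j)$. Put $v_*=v_j(X)$ and $a(x)=\|\Pi_j(\phi(x)-\phi(X))\|$. Then
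\[
y-m_j(x)=W(\psi-\Pi_j\phi(x)),\qquad\|\psi-\Pi_j\phi(x)\|^2=v_*+a(x)^2 .
\]
Let $l(x)=-\frac2d\log L_j(x)-\log(2\pi v_*)$. By \eqref{eq:loglik} and \eqref{eq:iso}, $l(X)\le1+\theta$ and
\[
l(x)\ge\log\frac{v_j(x)}{v_*}+(1-\theta)\frac{v_*+a(x)^2}{v_j(x)}\ge1-2\theta+\log\Big(1+\frac{a(x)^2}{v_*}\Big).
\]
The second inequality follows by minimizing over the value of $v_j(x)$. Since $2h/d=4\theta$, we get $X\in\B_j(h)$. Moreover, each $x\in\B_j(h)$ has $l(x)\le1+5\theta$, so $a(x)^2\le8\theta v_*$ and $v_j(x)\le3v_*$. Finally, $\|\phi(x)-\phi(X)\|^2\le a(x)^2+(s_j(x)+s_j(X))^2$. With $u_j=\phi(x_j)-\phi(X)$, the CSQ points therefore satisfy
\begin{equation}\label{eq:three}
s_j(x_{j+1})\ge s_j(X),\qquad\|\Pi_ju_{j+1}\|^2\le8\theta v_j(X),\qquad\|u_{j+1}\|^2\le8v_j(X).
\end{equation}

\emph{Step 4: contraction in $O(p)$ steps.} Suppose that $t=s_{j_0}(X)\ge\sigma$ and that $s_{j_0+2T}(X)^2>(1-\theta)t^2$. For $j_0<j\le j_0+2T$, put $w_j=(\Pi_j-\Pi_{j-1})u_j$. These vectors are orthogonal and have norm at most $4t$. We have
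\[
u_j=\Pi_{j-1}u_j+w_j-(I-\Pi_j)\phi(X).
\]
By \eqref{eq:three}, the first term has norm at most $4\sqrt\theta\,t$. The last term changes by at most $\sqrt\theta\,t$ from one step to the next. For $j=j_0+2,j_0+4,\dots,j_0+2T$, it follows that
\[
\|\phi(x_j)-\phi(x_{j-1})-(w_j-w_{j-1})\|\le9\sqrt\theta\,t .
\]
Also $\|\phi(x_j)-\phi(x_{j-1})\|\ge s_{j-1}(x_j)\ge s_{j-1}(X)\ge t/2$. By \eqref{eq:V}, $\|\Pi_V(w_j-w_{j-1})\|\ge c_3t/4$.

These $T$ differences are orthogonal, with squared norms at most $32t^2$. Since $\Pi_V$ has trace $p$, their squared projections sum to at most $32t^2p$. Hence $T\le512p/c_3^2$. As long as $s_j(X)\ge\sigma$, the variance $s_j(X)^2$ is thus multiplied by at most $1-\theta$ every $Cp$ steps.

\emph{Step 5: superlinear convergence.} Suppose that $\max(s_j(X),\sigma)\le t$. By \eqref{eq:three} and \eqref{eq:metric}, all later points lie within $Ct$ of $X$. Choose an integer $M$ and a number $\gamma'$ with $1<\gamma'<\gamma(1-1/M)$. Lemma \ref{lem:greedy}(b) with $T=M(p+1)$, together with \eqref{eq:three}, gives
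\[
s_{j+T}(X)\le\sqrt2\,(Ct^\gamma)^{1-1/M}\le t^{\gamma'}
\]
whenever $t$ is at most a small constant $t_0<1$.

Put $\kappa=(\gamma'-1)/2$. If $\sigma>t_0$, the theorem is trivial for $C$ large. Otherwise, Step 4 gives $s_j(X)\le t_0$ after $Cp$ steps. Each further block of $T$ steps replaces $t$ by $\max(t^{\gamma'},\sigma)$. We reach $t=\sigma$ after $C\log\log N$ blocks, and one more block gives $s_n(X)\le\sigma^{\gamma'}$. By \eqref{eq:iso}, we also have $|y-m_n(X)|^2\le7d\,v_n(X)$. Proposition \ref{prop:tv}(i) with $\tau=\sqrt d\,N^{-\kappa}$ completes the proof. \qed

\end{document}
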